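# Nearest-Neighbour M-Regression That Matches the Oracle for Every Design, under Unknown Regular Noise and Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a regression operator at a point of a semi-metric space, given a Lipschitz bound at that point, when an adversary has replaced up to $q$ of $n$ observations. The design is arbitrary, apart from a distinctness condition. The errors may be weakly dependent. Their common law is unknown, symmetric, unimodal and regular; every normal scale mixture qualifies. For $\delta\le1/20$, we construct a multiscale nearest-neighbour M-estimator that learns its own score. With probability $1-\delta$, its error is at most 76 times the minimax error of an oracle that knows the noise law and sees a constant fraction of the sample. This holds for every $n$, with no logarithmic loss. Knowledge of $q$ is unnecessary when $\delta\le(\log n)^{-\zeta}$ for a fixed $\zeta>0$. When $\delta=(\log n)^{-o(1)}$, no estimator can do without it in general, even if the noise law is known.

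**Keywords:** kNN method; Functional data; M-regression; Outliers; Heteroscedasticity; Instance optimality

**MSC 2020 No.:** 62G08, 62G35, 62C20

## 1. Introduction

A local M-estimator requires two choices: how many neighbours to use, and which score to apply to their residuals. Both should depend on the design, the noise and the outliers. A poor choice can waste almost all the information in the sample.

M-estimation goes back to Huber (1964). It was brought to functional regressors by Azzedine et al. (2008) and to quasi-associated sequences by Attaoui et al. (2015). Building on Kara et al. (2017), Bellatrach et al. (2022) studied its kNN version, with the aim of a predictor that resists outliers and heteroscedasticity while following the local structure of the data. Their results are asymptotic, for a fixed monotone score, and outliers enter only in their simulations. We ask how accurate such a predictor can be, and whether one procedure reaches that accuracy in each individual problem.

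Parts of this question have been studied separately. Stone (1975) showed that a centre of symmetry can be estimated efficiently without knowing the noise law. For regression, Chichignoud and Lederer (2014) select a contrast by minimizing an estimated variance, and Young et al. (2026) obtain asymptotic adaptation to the error law. Zhao and Wan (2023) give rates for a Huber-type smoother under adversarial outliers on regular Euclidean designs.

The closest finite-sample results concern a location parameter without outliers. Liang and Yuan (2020) and Compton and Valiant (2024) found worst-case rates under unknown variances, up to logarithms. Compton and Valiant (2025), for finite mixtures of symmetric log-concave laws, and Han et al. (2026), for normal scale mixtures, match a known-noise oracle after a polylogarithmic loss in sample size. Wang and Gao (2026) obtain instance-optimal adaptation over symmetric log-concave laws.

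We treat design, noise and outliers together. Under the hypotheses of Section 3, we characterize the minimax error by an explicit formula, up to constant factors in the error and the sample size. One estimator attains it without knowing the noise law. We then find the order of the confidence level at which the number of outliers can be unknown as well. All statements are conditional on the covariates, which may therefore be infinite-dimensional and quasi-associated, or dependent in any other way.

Several ingredients have known sources. Balancing counts around a trial value comes from Compton and Valiant (2024). Clipping and least favourable pairs come from Huber (1965); see also Chen et al. (2018). Penalized multiscale tests of monotonicity appear in Dümbgen and Walther (2008). Our second-moment argument resembles the hidden-path bounds of Arias-Castro et al. (2008). The selection of $q$ follows Lepski (1990), and the iterated logarithm arises as in Spokoiny (1996).

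Section 2 defines the estimator and Section 3 lists the hypotheses. Section 4 contains the results and proofs, and Section 5 gives two examples.

## 2. The model and the estimator

Let $(\mathcal G,d)$ be a semi-metric space. Fix $a,A_1,\dots,A_n\in\mathcal G$, and let
$$B_i=\vartheta(A_i)+\epsilon_i,\qquad D_i=d(A_i,a),\qquad \theta=\vartheta(a).$$
An adversary who knows $\vartheta$ and sees the sample replaces at most $q$ pairs $(A_i,B_i)$ by arbitrary ones. Throughout,
$$0<\delta\le 1/20,\qquad t=\log(1/\delta),\qquad \lambda=\frac t{t+q},\qquad w_j=3^j\quad(j\in\mathbb Z).$$

### 2.1. The oracle

In the oracle's experiment the errors are independent with law $P$. Each pair is retained independently with probability $\gamma$, and the adversary changes at most $q$ retained responses. Let $\mathcal R_\gamma(q,\delta)$ be the infimum of the $r$ for which some estimator $T$ satisfies
$$\mathbb P(|T-\vartheta(a)|>r)\le\delta$$
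for all adversaries and all $\vartheta$ obeying (H1) below. Here $T$ may depend on the design, $P$, $q$ and $\delta$.

### 2.2. The multiscale kNN M-estimator

Let $\Delta\ge1$ be the known dependence bound in (H4); for independent errors, $\Delta=1$. The measure $N$ puts mass $1/\Delta$ at each clean pair $(D_i,B_i)$, and $\tilde N$ does the same for the observed pairs. We set $0/0=0$.

Fix a level $l\in\mathbb Z$ and a trial value $\phi\in w_l\mathbb Z$. For $j\ge l$, put $h_j=81w_j$, $\omega_j=3^{l-j}$ and
$$\tilde N_j=\tilde N\big([0,w_l]\times[\phi-h_j,\phi+h_j]\big),\qquad \hat\tau_j=\frac{(3\tilde N_j-\tilde N_{j+1})_+}{2\tilde N_{j+1}},\qquad \hat v_j=\min(\lambda,\omega_j\hat\tau_j).$$
Let $H_l=(0,h_l]$ and $H_j=(h_{j-1},h_j]$ for $j>l$. The learned score $\hat\rho$ is the odd function equal to $\hat v_j$ on $H_j$. We apply it to the neighbours within distance $w_l$:
$$T_l(\phi)=\int \mathbf 1_{\{s\le w_l\}}\,\hat\rho(y-\phi)\,\tilde N(ds,dy).$$

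A second term looks for tight clusters among still nearer neighbours. Put
$$Q_j(u)=[0,w_j]\times(u-3w_j,u+3w_j),\qquad Q_j^\pm(u)=Q_j(u\mp6w_j),$$
$$X_j^\pm(u)=\frac{\big(\tilde N(Q_j(u))-\tilde N(Q_j^\pm(u))-2q\big)_+^2}{\tilde N(Q_j(u))+\tilde N(Q_j^\pm(u))+q},$$
$$F_l^\pm(\phi)=\sup\Big\{\sum_{i\le j<l}\big(X_j^\pm(u)-24\big):\ i\le l,\ u\in w_i\mathbb Z,\ 0\le\pm(u-\phi)\le30w_l\Big\}.$$
The estimating function is $\hat\Lambda_l^q=T_l+F_l^+-F_l^-$, with $\infty-\infty=0$.

Start with $\phi_l=0$ at the least $l\ge0$ such that $w_l\ge|B_i|+D_i$ for all observed pairs. Given $\phi_l$, let $\phi_{l-1}$ be the least point of $w_l\mathbb Z\cap[\phi_l-15w_l,\phi_l+15w_l]$ at which $\hat\Lambda_l^q\le0$, or the right endpoint if there is none. The estimator is
$$\hat\theta=\lim_{l\to-\infty}\phi_l .$$

When $q$ is unknown, let $\mathcal Q$ consist of $0$ and the powers $1,2,4,\dots$ up to $2n$. Given a constant $K$, call $q'\in\mathcal Q$ *admissible* at $(l,\phi)$ if
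$$\tilde N\big([0,w_l]\times[\phi-32w_l,\phi+32w_l]\big)\ge K(t+q')\quad\text{and}\quad|\hat\Lambda_l^{q'}(\phi)|\ge Kt. \tag{1}$$
The estimator $\tilde\theta$ runs the same descent, using $\hat\Lambda_l^{q'}(\phi)$ for the largest admissible $q'$, or $0$ if there is none.

## 3. Hypotheses and notation

The letters $c,C$ denote positive absolute constants, and $C_\kappa$ may depend on $\kappa$.

**(H1)** $|\vartheta(x)-\vartheta(a)|\le d(x,a)$ for all $x$. The design points with $D_i>0$ are distinct.

**(H2)** The errors have a common law $P$, symmetric and unimodal about $0$.

By Khinchin's representation, $P$ is the law of $RU$, where $R\ge0$ is independent of a uniform variable $U$ on $[-1,1]$. Put
$$G(w)=\mathbb P(R\le w),\qquad p(w)=P([-w,w])=\mathbb E\min(1,w/R),\qquad f(w)=\mathbb E\frac{\mathbf 1_{\{R>w\}}}{2R}.$$
Thus $f(|y|)$ is the density of $P$ away from $0$, and
$$p(w)=G(w)+2wf(w),\qquad p(sw)\le s\,p(w)\quad(s\ge1). \tag{2}$$

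**(H3)** $f$ is locally absolutely continuous on $(0,\infty)$, and for some $\kappa$ and almost all $w>0$,
$$w^2|f'(w)|\le\kappa G(w),\qquad w^2\int_{w/3}^w\frac{f'^2}{f}\le\kappa\,p(w).$$

**(H4)** $\mathbb E\prod_i g_i(\epsilon_i)\le\prod_i\big(\mathbb E\,g_i(\epsilon_i)^\Delta\big)^{1/\Delta}$ for all measurable $g_i\ge0$.

**Remark 3.1.** No triangle inequality is used, so any known modulus of continuity at $a$ can be absorbed into $d$.

Hypothesis (H3) holds for $f(y)\propto e^{-y^s}$, $s>0$. Indeed, $G(w)=2\int_0^wy|f'(y)|dy\ge 2w^2|f'(w)|/(s+1)$, and the left side of the second inequality is $O(\min(1,w))$. Scaling and mixing preserve (H3) with the same $\kappa$, by convexity of $(f,f')\mapsto f'^2/f$. Hence **one absolute $\kappa$ serves all normal scale mixtures**. These include the Student, Cauchy, Laplace and symmetric stable laws.

By Hölder's inequality, (H4) holds for $m$-dependent errors with $\Delta=m+1$. It also holds for jointly Gaussian standard variables $Z_i$ whose covariance matrix is at most $\Delta$ times the identity (Chen et al. (2015), Theorem 1). By conditioning and Jensen's inequality, it then holds for $\epsilon_i=\sigma_iZ_i$ with arbitrary i.i.d. scales independent of $(Z_i)$.

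Let $k(w)=\#\{i:D_i\le w\}$, and write $k_j,G_j,p_j$ for the values of $k,G,p$ at $w_j$. Define
$$I_l=k_l\sum_{j\ge l}3^{l-j}G_j\min\Big(\lambda,\,3^{l-j}\frac{G_j}{p_j}\Big),\qquad E_j=\frac{k_jG_j^2}{p_j}.$$
For $b>0$, call level $l$ *unresolved* if
$$bI_l+b\sum_{i\le j<l}E_j\mathbf 1_{\{bk_jG_j\ge t+q\}}\le t+l-i\qquad\text{for all }i\le l, \tag{3}$$
and *resolved* otherwise. Finally, set
$$r_b=r_b(q,\delta)=\sup\{w_l:\ l\text{ is unresolved}\}\in[0,\infty],\qquad \sup\emptyset=0.$$
In (3), $I_l$ measures the information at scales above $w_l$ that survives the outliers. The sum measures the information at finer scales, and $l-i$ is the cost of searching for it.

## 4. Results

### 4.1. Oracle optimality

**Theorem 4.1.** *Assume (H1)–(H4). There is $\gamma_\kappa>0$, depending only on $\kappa$, such that for every design, every $n$, $q$ and $\delta\le1/20$, and every adversary,*
$$\mathbb P\Big(|\hat\theta-\theta|>76\,\mathcal R_{\gamma_\kappa/\Delta}(q,\delta)\Big)\le\delta .$$

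**Proof:** Combine the next two propositions, with $\gamma_\kappa=1/(L_0L_\kappa)$. ∎

**Proposition 4.1.** *Under (H1), (H2) and (H4), there is an absolute $L_0\ge2$ such that*
$$\mathbb P\big(|\hat\theta-\theta|>38\,r_{1/(L_0\Delta)}\big)\le\delta.$$
*Moreover, $\mathcal R_\gamma(q,\delta)\le38\,r_{\gamma/L_0}$ for $0<\gamma\le1$.*

**Proposition 4.2.** *Under (H1)–(H3), there is $L_\kappa\ge1$ such that $\mathcal R_\gamma(q,\delta)\ge\frac12r_{L_\kappa\gamma}$ for $0<\gamma\le1/2$.*

### 4.2. The upper bound

Let $\nu=\mathbb EN$. By (H4) and $\log y\le y-1$, every bounded measurable $g$ satisfies
$$\mathbb E\exp\int g\,dN\le\exp\int(e^g-1)\,d\nu. \tag{4}$$
**In this subsection, $k$ is replaced by $k/\Delta$**, also in $I_l$, $E_j$ and (3). The oracle's sample satisfies (4) with $k$ replaced by $\gamma k$, so the same proof gives both assertions of Proposition 4.1.

Call $(l,\phi)$ *relevant* if $\phi\in w_l\mathbb Z$ and $4w_l\le|\theta-\phi|\le30w_l$. Write $\varsigma=\operatorname{sign}(\theta-\phi)$. Each level has at most 61 relevant pairs. All good events below depend only on the clean sample, and the bounds on them hold for every replacement of at most $q$ pairs.

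**Proof of Proposition 4.1:**

Lemmas 4.2 and 4.3 below provide an event $\Omega$ with $\mathbb P(\Omega^c)\le\delta/4$ and the following property. For each relevant pair and each $x\ge t$, on $\Omega$ and outside an event of probability $Ce^{-x}$,
$$\varsigma\hat\Lambda_l^q(\phi)\ge c_1\Big(I_l+\sum_{i\le j<l}E_j\mathbf 1_{\{k_jG_j\ge200(t+q)\}}\Big)-C_1(x+l-i)\quad\text{for all }i\le l. \tag{5}$$

Let $b=1/L$ with $L\ge1200$, and suppose that every $l\ge l_0$ is resolved. Apply (5) with $x=C_2t+l-l_0$ to all relevant pairs with $l\ge l_0$. For a large absolute $C_2$, the exceptional probabilities add up to at most $\delta/2$. Choose $i<l_0$ by Lemma 4.4. For $L$ large enough,
$$\varsigma\hat\Lambda_l^q(\phi)\ge\frac{c_1L}{20}(t+l-i)-C_1\big(C_2t+2(l-i)\big)\ge\frac{c_1Lt}{40}>0. \tag{6}$$

Each of the sets $\{(s,y):y+s\ge\theta\}$ and $\{(s,y):y-s\le\theta\}$ carries at least half the mass of $\nu$. By Lemma 4.4, that mass is at least $L(t+q)/3$. By Lemma 4.1(a), with probability at least $1-\delta/4$ both sets contain more than $q$ clean pairs. Then $|\theta|\le w_l$ at the starting level.

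Suppose that $|\phi_l-\theta|\le15w_l$ and $l\ge l_0$. By (6), $\theta-4w_l<\phi_{l-1}<\theta+5w_l$, so $|\phi_{l-1}-\theta|\le15w_{l-1}$. Thus $|\phi_l-\theta|\le15w_l$ at some level $l<l_0$. The remaining moves total at most $22.5w_l$, so $|\hat\theta-\theta|\le38w_{l_0-1}$.

If $0<r_b<\infty$, take $w_{l_0-1}=r_b$. If $r_b=0$, let $l_0\to-\infty$. If $r_b=\infty$, there is nothing to prove. ∎

**Lemma 4.1.**

*(a) If $|g|\le1$, then with probability at least $1-2e^{-x}$,*
$$\Big|\int g\,d(N-\nu)\Big|\le2\Big(x\int g^2d\nu\Big)^{1/2}+2x .$$
*Also $\mathbb P(N(Q)\le\nu(Q)/2)\le e^{-\nu(Q)/8}$ and $\mathbb P(N(Q)\ge2\nu(Q)+x)\le e^{-x}$ for every measurable $Q$.*

*(b) Let $\psi(y,\mu)=y\log(y/\mu)-y+\mu$. If $\Psi$ is the sum of $\psi(N(Q),\nu(Q))$ over $m$ disjoint sets $Q$, then $\mathbb Ee^{\Psi/2}\le7^m$.*

**Proof:**

Part (a) is Chernoff's bound applied to (4). In (b), sets of $\nu$-measure zero can be discarded. The tangents to the convex function $\psi(\cdot,\mu)$ have the form $\ell_\eta(y)=\eta y-\mu(e^\eta-1)$.

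For each integer $s\ge1$, take the tangents at the at most two positive points where $\psi=s$, and give each the weight $e^{(1-s)/2}$. Give $\ell_0=0$ the weight $e^{1/2}$. The weights total less than 7. If $s<\psi(y,\mu)\le s+1$, one of the tangents chosen for $s$ is at least $s$ at $y$. Hence $e^{\psi(y,\mu)/2}$ is at most the weighted sum of the $e^{\ell_\eta(y)}$, for every $y\ge0$.

Multiply these bounds over the $m$ sets. By (4), each resulting product of exponentials has mean at most 1. ∎

**Lemma 4.2.** *For a relevant pair and $x\ge t$, with probability at least $1-Ce^{-x}$,*
$$\varsigma T_l(\phi)\ge cI_l-Cx .$$

**Proof:**

By symmetry, take $\theta>\phi$. For the given score $\hat\rho$, replacing $\tilde N$ by $N$ in the integral changes $T_l$ by at most $2\lambda q\le2x$. We may therefore assume $k_l>0$, and it suffices to bound $\sum_j\hat v_jZ_j$ from below, where
$$Z_j=N\big([0,w_l]\times(\phi+H_j)\big)-N\big([0,w_l]\times(\phi-H_j)\big).$$
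Put $z_j=\mathbb EZ_j$ and $n_j=\nu([0,w_l]\times[\phi-h_j,\phi+h_j])$, and let
$$s_j=\frac{3n_j-n_{j+1}}2,\quad \tau_j=\frac{s_j}{n_{j+1}},\quad v_j=\min(\lambda,\omega_j\tau_j),\quad \alpha_j=\min\Big(\lambda,\omega_j\frac{G_j}{p_j}\Big).$$

*Step 1: population bounds.* A neighbour's residual is $u+RU$, with $3w_l\le u\le31w_l<h_j/2$. Condition on $R$ and split $[-3h_j,3h_j]$ into thirds. The middle third is the most probable. If $R\le2h_j$, its probability exceeds that of the left third by at least $1/4$. If $R\ge4h_j$, the three probabilities agree. Therefore
$$\tfrac18k_lG(2h_j)\le s_j\le k_lG_{j+6},\qquad k_lp(h_j)\le n_{j+1}\le3k_lp(h_j). \tag{7}$$
By (2), $v_j\le C\alpha_{j+6}$. Since $I_l=k_l\sum_j\omega_jG_j\alpha_j$, we obtain
$$\sum_jv_j^2n_j\le\sum_jv_j\omega_js_j\le CI_l. \tag{8}$$

For a bounded odd function $\rho$,
$$\mathbb E[\rho(u+RU)\mid R]=\frac1{2R}\int_{|R-u|}^{R+u}\rho, \tag{9}$$
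read as $\rho(u)$ when $R=0$. For the signed indicator of $H_j$, this is nonnegative and vanishes unless $R\le2h_j$. When $j>l$, it also vanishes unless $R\ge h_{j-1}/2$. It is at most $\min(1,u/R)$, hence at most $3\omega_j$. By (7),
$$0\le z_j\le24\,\omega_js_j. \tag{10}$$

Now apply (9) to the odd function equal to $v_m$ on each $H_m$. Let $j\ge l$ be least with $R\le w_j$. The interval $[\max(R,u),R+u]$ has length at least $\omega_jR$. It meets only sets $H_m$ with $m\le j$ and $h_m\ge w_j$, and for these $v_m\ge c\alpha_j$ by (7) and (2). Consequently,
$$\sum_jv_jz_j\ge ck_l\sum_{j\ge l}\omega_j\alpha_j\,g_j,\qquad g_l=G_l,\quad g_j=G_j-G_{j-1}\ \ (j>l).$$
The derivative of $y\mapsto y\min(\lambda,\omega_jy/p_j)$ is at most $2\min(\lambda,\omega_jy/p_j)$, and $\omega_j/p_j$ decreases in $j$. Thus $\alpha_jG_j\le2\sum_{i=l}^j\alpha_ig_i$. Multiplying by $\omega_j$ and summing gives $I_l\le3k_l\sum_i\omega_i\alpha_ig_i$. Hence
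$$\sum_jv_jz_j\ge cI_l. \tag{11}$$

*Step 2: the cost of learning the score.* Put $x_j=x+j-l$ and $\xi_j=\sqrt{x_jn_{j+1}}+x_j$. The outliers change each count by at most $q$. By Lemma 4.1(a), with probability at least $1-Ce^{-x}$, for all $j\ge l$,
$$|Z_j-z_j|\le C\xi_j,\qquad|\hat\tau_j-\tau_j|\le C\min\Big(1,\frac{\xi_j+q}{n_{j+1}}\Big).$$
Decompose
$$\sum_j\hat v_jZ_j=\sum_j\hat v_jz_j+\sum_jv_j(Z_j-z_j)+\sum_j(\hat v_j-v_j)(Z_j-z_j).$$

In the first sum, $\hat v_j\ge v_j/2$ unless $\hat\tau_j<\tau_j/2$. In that case, either $s_j\le C(q+x_j)$ or $s_j^2\le Cx_jn_{j+1}$. Both imply $v_js_j\le Cx_j$, because $v_j\le\min(\lambda,s_j/n_{j+1})$ and $\lambda q\le x$. By (10) and (11), the first sum is at least $cI_l-Cx$.

By (8) and Lemma 4.1(a), the second sum is at least $-C\sqrt{xI_l}-2x$ with probability at least $1-2e^{-x}$.

In the third sum, a term with $n_{j+1}\le x_j$ is at most $C\omega_jx_j$ in absolute value. For the other terms, $\xi_j\le2\sqrt{x_jn_{j+1}}$. Bounding a minimum by a geometric mean gives
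$$|\hat v_j-v_j|\le\min\big(\lambda,\omega_j|\hat\tau_j-\tau_j|\big)\le C\frac{\omega_j\xi_j}{n_{j+1}}+C\Big(\frac{\lambda\omega_jq}{n_{j+1}}\Big)^{1/2}.$$
Each such term is therefore at most $C\sqrt{\omega_j}\,x_j$ in absolute value, and the third sum is at least $-Cx$. Adding the three bounds proves the lemma. ∎

**Lemma 4.3.** *There is an event $\Omega$, not depending on $q,l,\phi$, with $\mathbb P(\Omega^c)\le\delta/4$ and the following property. For a relevant pair and $x\ge t$, on $\Omega$ and outside an event of probability $Ce^{-x}$,*
$$\varsigma(F_l^+-F_l^-)(\phi)\ge c\sum_{i\le j<l}E_j\mathbf 1_{\{k_jG_j\ge200(t+q)\}}-36(l-i)-6x\quad\text{for all }i\le l.$$

**Proof:**

The boxes $\bar Q_j=[0,w_j]\times[\theta-2w_j,\theta+2w_j]$ are nested, and $\nu(\bar Q_j)\ge k_jp_j$. For each integer $s\ge0$, apply Lemma 4.1(a) to the intersection of the boxes with $k_jp_j\ge200\cdot2^st$, if there are any. Outside an event of probability $\sum_se^{-25\cdot2^st}\le\delta/4$, we obtain
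$$N(\bar Q_j)\ge k_jp_j/4\quad\text{whenever }k_jp_j\ge200t. \tag{12}$$
Let $\Omega$ be the event (12).

Fix $i$, $u$ and a sign. Write $Q_j=Q_j(u)$, $Q'_j=Q_j^\pm(u)$ and
$$Y_j=N(Q_j)+N(Q_j'),\qquad \hat\beta_j=\frac{N(Q_j)-N(Q_j')}{Y_j},\qquad \beta_j=\frac{\nu(Q_j)-\nu(Q_j')}{\nu(Q_j)+\nu(Q_j')}.$$
The sets $Q_j$ and $Q_j'$ are disjoint subsets of $Q_{j+1}$. Form $\Psi$ from the $2(l-i)+1$ cells $Q_i$, $Q_j'$ and $Q_{j+1}\setminus(Q_j\cup Q_j')$, $i\le j<l$.

Merge these cells from the inside out. Each merger lowers $\Psi$ by the merged count times a Bernoulli Kullback–Leibler divergence. Pinsker's inequality therefore gives $\sum_jY_j(\hat\beta_j-\beta_j)^2\le2\Psi$. There are at most $31\cdot3^{l-i}$ values of $u$ for each sign, and $3\cdot7^2<e^6$. By Lemma 4.1(b), with probability at least $1-Ce^{-x}$,
$$\sum_{i\le j<l}Y_j(\hat\beta_j-\beta_j)^2\le4x+24(l-i) \tag{13}$$
for all $i$, $u$ and both signs.

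Take $\theta>\phi$. The boxes in $F_l^-$ lie below $\phi+3w_l$, hence below the centre of every response involved. Unimodality gives $\beta_j\le0$, so
$$X_j^-\le Y_j(\hat\beta_j)_+^2\le Y_j(\hat\beta_j-\beta_j)^2 .$$
By (13), $F_l^-\le4x$.

For $F_l^+$, given $i$, choose a permitted $u$ with $|u-\theta|\le w_i/2$. Then $Q_j\supset\bar Q_j$. Given $R$, a pair at distance at most $w_j$ is at least as likely to fall in $Q_j$ as in $Q_j'$, and it surely falls in $Q_j$ if $R\le w_j$. Also $\nu(Q_j)+\nu(Q'_j)\le6k_jp_j$. Hence $\beta_j\ge G_j/(6p_j)$.

If $k_jG_j\ge200(t+q)$, then (12) gives $Y_j\ge Y_j\beta_j\ge8q$. Therefore
$$X_j^+\ge\frac{(Y_j\hat\beta_j-4q)_+^2}{Y_j+2q}\ge\frac{Y_j}2\Big(\frac{\beta_j}2-|\hat\beta_j-\beta_j|\Big)_+^2\ge cE_j-\frac{Y_j}2(\hat\beta_j-\beta_j)^2 .$$
The other $X_j^+$ are nonnegative. Summing and using (13) completes the proof. ∎

**Lemma 4.4.** *Suppose that all levels $l\ge l_0$ are resolved for $b$. For each such $l$, we have $bk_lp_l\ge(t+q)/3$, and there is $i<l_0$ with*
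$$bI_l+\sum_{i\le j<l}E_j^*\ge\frac{t+l-i}{20},\qquad E_j^*=bE_j\mathbf 1_{\{bk_jG_j\ge(t+q)/6\}} .$$

**Proof:**

At a resolved level $m$, at least one of the following holds:

- (i) $bI_m>t/2$;
- (ii) for some $i<m$, $\ b\sum_{i\le j<m}E_j\mathbf 1_{\{bk_jG_j\ge t+q\}}>t/2+m-i$.

Since $\sum_{j\ge m}3^{m-j}G_j\le\frac32p_m$, we have $I_m\le\frac32\lambda k_mp_m$. This proves the first claim in case (i). In case (ii), it follows from $k_mp_m\ge k_jG_j$ for $j<m$.

For the second claim, start at $l$. Move from $m$ to $m-1$ in case (i), and otherwise to the index $i$ of (ii). Stop at the first position $i<l_0$.

In case (i), the terms of $bI_m$ with $m\le j<l$ and $bk_jG_j<(t+q)/6$ total at most $t/4$. So
$$t/4\le3^{m-l}bI_l+\sum_{m\le j<l}3^{m-j}E_j^* .$$
Add these inequalities and those of case (ii), whose ranges are disjoint. A move of length $s$ contributes a lower bound of at least $(t+s)/8$. The upper bounds total at most $\frac52(bI_l+\sum_{i\le j<l}E_j^*)$. ∎

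### 4.3. The lower bound

**Proof of Proposition 4.2:**

Let $b=L\gamma$, with $L$ large depending on $\kappa$, and let $l$ be unresolved. Put $W=w_l/9$. It suffices to show $\mathcal R_\gamma\ge5W$.

*Step 1: two priors.* Call the $k_l$ design points with $D_i\le w_l$ *near*, and rank them by distance. Split the ranks into the blocks $(\lfloor k_l2^{-s-1}\rfloor,\lfloor k_l2^{-s}\rfloor]$, $s\ge0$. For a near point, let $d_i$ be one ninth of the least distance in its block.

Under the prior with sign $\pm$, draw $u$ uniformly from $\pm[5W,6W]$. Set $\vartheta(A_i)=u+d_iV_i$ at near points, with independent uniform $V_i$ on $[-1,1]$. Set $\vartheta=0$ at the other design points, and $\vartheta=u$ elsewhere. Then (H1) holds and $\vartheta(a)=u$.

Give each design point a Poisson number of copies, with mean $\gamma'=-\log(1-\gamma)\in[\gamma,2\gamma]$. Each copy has its own $V$, $R$ and $U$. Keeping one uniformly chosen copy, whenever there is one, produces the oracle's clean sample.

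We shall couple the two Poisson samples so that, with probability greater than $2\delta$, they have the same design indices and differ in at most $q$ responses. On this event we keep corresponding copies, and the adversary can turn the first sample into the second. The two targets are at least $10W$ apart. So under one of the priors, any estimator errs by at least $5W$ with probability greater than $\delta$.

Points that are not near are coupled identically. Call a near copy *sharp* if $R\le W$. Its *level* is the least $j$ with $\max(d_i,R)\le w_j/9$, or $-\infty$ if $d_i=R=0$. For $j\le l$, the number $K_j$ of near points with $d_i\le w_j/9$ lies in $[k_j,2k_j]$. So the expected number of sharp copies of level at most $j$ is at most $4\gamma k_jG_j$.

The law of the design index of a level-$j$ copy is supported on the first $K_j$ ranks. There it is nondecreasing, and it is constant on the last block, which contains at least half of those ranks. Each index thus has probability at most $2/k_j$. It follows that the joint density of index and response satisfies
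$$\text{density}\le\frac{27}{k_jw_j}\,\mathbf 1_{\{|y-u|\le2w_j/9\}}. \tag{14}$$

Before $d_iV$ is added, the non-sharp responses at a near point have intensity $\gamma'g(y-u)$, where $g(y)=f(\max(|y|,W))$. Put $f_0=f(w_{l+1})/2$. On $[-9W,9W]$ we have $g(y-u)\ge2f_0$. Split off a *background* process of intensity $\gamma'f_0\mathbf 1_{[-9W,9W]}$, and call the other non-sharp copies the *remainder*. After $d_iV$ is added, the background still has intensity $\gamma'f_0$ on $[-8W,8W]$.

Call $j\le l$ *heavy* if $bk_jG_j>18(t+q)$. The expected number of sharp copies at non-heavy levels, including $-\infty$, is at most $72(t+q)/L$.

*Step 2: hiding the heavy levels in the background.* We couple the unions of the background and the heavy-level copies under the two priors. If no level is heavy, they can be taken equal. Otherwise $l$ is heavy. The terms $j=l$ and $j=l+1$ in $bI_l\le t$ then show that $E_l\le I_l$ and $G_{l+1}\le p_{l+1}/2$. By (2) and (3),
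$$f_0\ge\frac{p_l}{24w_l},\qquad b\sum_{i\le j\le l,\ j\text{ heavy}}E_j\le t+l-i . \tag{15}$$
There are finitely many heavy levels. Otherwise $G(0)>0$ and $G_j/p_j\to1$ as $j\to-\infty$, which contradicts (15).

For heavy $j$, let $\Pi_j$ count the sharp copies of level $j$, and let $M_j$ be the sum of these counts over heavy levels up to $j$. Where the mean is positive, $M_j/\mathbb EM_j$ is a reverse martingale. By Doob's inequality, the event
$$\mathcal E=\{M_j\le16\gamma k_jG_j\text{ for all heavy }j\}$$
has probability at least $3/4$.

Work under the prior $+$, and let $\mathbb Q$ be the law of the background. Given $u$ and the counts, we add to the background independent points with densities $\chi_1,\dots,\chi_m$, whose responses lie in $[3W,8W]$.

The multivariate Mecke formula (Last and Penrose (2017), Theorem 4.4) expresses the mean of a sum over distinct Poisson points as an integral against the product intensity, with those points added to the process. It shows that the resulting law has $\mathbb Q$-density
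$$\mathcal L=\sum_{x_1,\dots,x_m\text{ distinct}}\ \prod_{s=1}^m\frac{\chi_s(x_s)}{\gamma'f_0},$$
where the $x_s$ range over the points of the configuration. For a second choice $(u',\Pi')$, the same formula gives
$$\mathbb E_{\mathbb Q}\mathcal L\mathcal L'=\sum_{\text{partial matchings}}\ \prod_{(s,s')\text{ matched}}\frac{\int\chi_s\chi'_{s'}}{\gamma'f_0}.$$

Charge each matched pair to its member of higher level $j$, breaking ties in favour of the first list. By (14), its factor is at most $27/(\gamma'f_0k_jw_j)$, and it vanishes unless $w_j\ge|u-u'|$. On $\mathcal E$, a point of level $j$ has at most $16\gamma k_jG_j$ possible partners of level at most $j$. Let $i$ be least with $w_i\ge|u-u'|$. By (15),
$$\log\mathbb E_{\mathbb Q}\mathcal L\mathcal L'\le\sum_{j\ge i,\ j\text{ heavy}}(\Pi_j+\Pi_j')\log\Big(1+C\,\frac{G_j}{p_j}\cdot\frac{p_j/w_j}{p_l/w_l}\Big).$$
From $p(w)=\mathbb E\min(1,w/R)$ we get $1\le3p_h/p_{h+1}\le1+2G_{h+1}/p_{h+1}$. So the last logarithm is at most $C\sum_{h=j}^lG_h/p_h$. Exchanging the sums and using $\mathcal E$ and (15),
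$$\log\mathbb E_{\mathbb Q}\mathcal L\mathcal L'\le C\gamma\sum_{i\le h\le l,\ h\text{ heavy}}E_h\le\frac CL(t+l-i).$$

For independent $u,u'$, we have $\mathbb P(l-i\ge s)\le18\cdot3^{-s}$. Thus the density $\bar{\mathcal L}$ of the mixture conditioned on $\mathcal E$ satisfies $\mathbb E_{\mathbb Q}\bar{\mathcal L}^2\le e^{Ct/L}$. Hölder's inequality gives
$$\mathbb E_{\mathbb Q}\bar{\mathcal L}^{1/2}\ge(\mathbb E_{\mathbb Q}\bar{\mathcal L}^2)^{-1/2}\ge e^{-Ct/L}.$$

The densities for the two priors depend on disjoint regions, so they are independent under $\mathbb Q$. The Hellinger affinity of the two conditioned mixtures is therefore at least $e^{-Ct/L}$. Two laws with affinity $\alpha$ can be coupled to agree with probability at least $\alpha^2/2$. Each unconditioned law dominates $3/4$ of the conditioned one. We obtain a coupling, including the targets $u_+$ and $u_-$, in which the two unions agree with probability at least $\frac38e^{-Ct/L}$.

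*Step 3: the remainder.* We first note that (H3) implies
$$w^2\int_{w/3}^w\frac{f'^2}f\le C_\kappa\frac{G(w)^2}{p(w)}. \tag{16}$$
If $G(w)\ge p(w)/2$, this follows from the second part of (H3). Otherwise (2) gives $f\ge p(w)/(4w)$ on $[w/3,w]$, and the first part gives $|f'|\le9\kappa G(w)/w^2$ there.

Condition on the outcome of Step 2. Put $g_\pm=g(\cdot-u_\pm)$ and $y_0=(u_++u_-)/2$. Let $S_l=\{|y-y_0|\le w_{l+1}\}$ and $S_j=\{w_j<|y-y_0|\le w_{j+1}\}$ for $j>l$.

For $y\in S_j$ and $u_-\le u\le u_+$, the derivative $g'(y-u)$ vanishes unless $w_{j-2}\le|y-u|\le w_{j+2}$. Integrate it over $u$. Using $f(w)-f(w')\le G(w')/(2w)$ for $w<w'$, and Cauchy–Schwarz with (16) and (2), we get
$$\int_{S_j}|g_+-g_-|\le C\omega_{j+2}G_{j+2},\qquad\int_{S_j}(\sqrt{g_+}-\sqrt{g_-})^2\le C_\kappa\,\omega_{j+2}^2\frac{G_{j+2}^2}{p_{j+2}} .$$
Removing the background leaves the first integral unchanged and at most doubles the second.

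Let $S$ be the union of the $S_j$ with $\omega_{j+2}G_{j+2}/p_{j+2}>\lambda$. Since $bI_l\le t$,
$$\gamma'k_l\int_S|g_+-g_-|\le\frac{C(t+q)}L,\qquad\gamma'k_l\int_{S^c}(\sqrt{g_+}-\sqrt{g_-})^2\le\frac{C_\kappa t}L .$$
Poisson processes with intensities $\mu,\mu'$ have affinity $\exp(-\frac12\int(\sqrt\mu-\sqrt{\mu'})^2)$. So on $S^c$ the remainders can be coupled to agree with probability at least $\frac12e^{-C_\kappa t/L}$. On $S$, generate their common part identically. Copies that agree receive the same $V$.

The two excess intensities on $S$ have equal mass, because $g_+-g_-$ is odd about $y_0$. Generate the excess copies, and the non-heavy sharp copies, with the same design indices on both sides. Their number is Poisson with mean at most $Ct/L+Cq/L$. Splitting it accordingly and applying Markov's inequality, it is at most $q$ with probability at least $(1-C/L)e^{-Ct/L}$.

For $L$ large, the whole coupling succeeds with probability at least $\frac16e^{-t/10}$. This exceeds $2e^{-t}$, since $t\ge\log20$. ∎

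### 4.4. An unknown number of outliers

**Theorem 4.2.** *Assume (H1)–(H4), $n\ge3$ and $\delta\le\min\{1/20,(\log n)^{-\zeta}\}$, where $\zeta>0$. There are $K=K(\zeta)$ and $\gamma=\gamma(\kappa,\zeta)>0$ such that, for every $q$ and every adversary replacing at most $q$ pairs,*
$$\mathbb P\Big(|\tilde\theta-\theta|>76\,\mathcal R_{\gamma/\Delta}(q,\delta)\Big)\le\delta .$$

**Proof:**

We keep the conventions of Subsection 4.2 and choose large constants in the order $C_2,L_1,K,L$. We may assume $q\le n$. Take $q_0\in\mathcal Q$ with $q\le q_0\le2q$. By (3), $r_{1/L}(q_0,\delta)\le r_{1/(2L)}(q,\delta)$. Suppose that all $l\ge l_0$ are resolved for $b=1/L$ and $q_0$.

On the good event in the proof of Proposition 4.1, $q_0$ is admissible at every relevant pair with $l\ge l_0$. Indeed, the second condition in (1) follows from (6). The window in the first condition contains $\bar Q_l$, so by (12) and Lemma 4.4 its observed mass is at least $L(t+q_0)/12-q_0$. For large $C_2$, this good event fails with probability at most $3\delta/4$.

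It remains to exclude an admissible $q'\ge q_0$ with the wrong sign. Fix such a value $q'\in\mathcal Q$.

First consider the levels with $k_lp_l<L_1(t+q')$. Their windows lie in the nested boxes $[0,w_l]\times[\theta-62w_l,\theta+62w_l]$, whose union has $\nu$-mass at most $62L_1(t+q')$. For large $K$, Lemma 4.1(a) shows that the first condition in (1) fails at all these levels, except with probability $e^{-C_2t}$.

Group the other levels $l\ge l_0$ by the value of $\lfloor\log_2(k_lp_l)\rfloor$. There are at most $1+\log_2n$ groups, each an interval of integers. If $j-1$ and $j$ share a group, then $p_j\le2p_{j-1}$. Since $p_j-p_{j-1}\ge\frac23(p_j-G_j)$ by (2), we get $G_j\ge p_j/4$. For $L_1\ge800$, it follows that
$$k_jG_j\ge200(t+q'),\qquad E_j\ge L_1/16 .$$
Let $i$ be the first level in the group of $l$, and apply (5) to $q'$ with $x=C_2t+l-i$. If $c_1L_1\ge32C_1$ and $K$ is large, then
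$$\varsigma\hat\Lambda_l^{q'}(\phi)\ge\frac{c_1L_1}{16}(l-i-1)_+-C_1\big(C_2t+2(l-i)\big)\ge-C_1(C_2t+2)>-Kt .$$

Over all $q'$, groups and levels, these exceptional probabilities total at most $C(\log n)^2e^{-C_2t}$. This is below $\delta/4$ for a suitable $C_2(\zeta)$. The descent therefore uses the correct sign at every relevant pair with $l\ge l_0$. As before, $|\tilde\theta-\theta|\le38\,r_{1/(2L)}(q,\delta)$ with probability at least $1-\delta$. Proposition 4.2 completes the proof. ∎

The next theorem shows that the order of the restriction on $\delta$ is sharp.

**Theorem 4.3.** *Let $\delta_n\le1/20$ and $\log(1/\delta_n)=o(\log\log n)$. Fix $\gamma\in(0,1]$ and $C_0\ge1$. Take $A_1=\dots=A_n=a$ and independent errors. For all large $n$, there is a normal scale mixture $P$ for which no estimator $T$, even one that knows $P$ and uses all $n$ observations, satisfies*
$$\mathbb P\big(|T-\theta|>C_0\,\mathcal R_\gamma(q,\delta_n)\big)\le1/4$$
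*for all $\theta$, all $q$ and all adversaries changing at most $q$ responses.*

**Proof:**

Constants may now depend on $\gamma$ and $C_0$. Put $z=(t\log\log n)^{1/4}$ and $\Gamma=z^4$. Then $z\to\infty$, $t=o(z^2)$ and $z^2=o(\log\log n)$. Let $J$ be the largest integer with $\Gamma^{2J+2}\le\sqrt n$, so that $J\ge\sqrt{\log n}$ for large $n$. Define
$$\sigma_s=\Gamma^{2s}/n,\quad m_s=z\Gamma^s\quad(1\le s\le J),\qquad \sigma_{J+1}=1,\quad m_{J+1}=n-\sum_{s\le J}m_s\ge n/2,$$
and $P=\sum_s(m_s/n)\mathcal N(0,\sigma_s^2)$. Let $q_1=0$ and $q_s=\lceil4m_{s-1}\rceil$ for $2\le s\le J$.

*The oracle.* We show that every level with $w_l>3\sigma_s$ is resolved for $q_s$ and $b=\gamma/L_0$. If $w_l\ge z/\sqrt n$, note that $\lambda\ge z/\sqrt n$. The term $j=\max(l,0)$ then gives $I_l\ge cz^2\gg t$.

Otherwise, let $h\in[s,J]$ be largest with $3\sigma_h<w_l$, and let $j$ be least with $w_j\ge\sigma_h$. Then
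$$0<l-j\le C\log z,\qquad nG_j\ge cm_h\gg t+q_s,\qquad np_j\le C\Gamma^{2h}.$$
So $E_j\ge cz^2\gg t+l-j$. Proposition 4.1 now gives $\mathcal R_\gamma(q_s,\delta_n)\le114\sigma_s$.

*The alternatives.* Put $\theta_s=300C_0\sigma_s$. Obtain $P_s$ from $P$ by shifting the components $h\ge s$ by $\theta_s$. An adversary turns a clean sample centred at $\theta_s$ into a sample from $P_s$ by shifting back the observations from components $h<s$. Their number has mean at most $2m_{s-1}$ when $s\ge2$, so it is at most $q_s$ with probability $1-o(1)$, uniformly in $s$. An estimator as in the statement would therefore satisfy
$$P^n(T>150C_0\sigma_1)\le1/4,\qquad P_s^n(T>150C_0\sigma_1)\ge3/4-o(1)\quad(s\le J). \tag{17}$$

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. For $\sigma,\sigma'\le1$ and $|u|,|u'|\le1$, Gaussian integration gives
$$\int\frac{\varphi_\sigma(y-u)\varphi_{\sigma'}(y-u')}{\varphi_1(y)}dy\le\frac C{\max(\sigma,\sigma')},\qquad\int\frac{(\varphi_\sigma(y-u)-\varphi_\sigma(y))^2}{\varphi_1(y)}dy\le\frac{Cu^2}{\sigma^3}.$$
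Write $f$ and $f_s$ for the densities of $P$ and $P_s$ on $\mathbb R$, so that $f\ge\varphi_1/2$. Use the inner product $\langle g,g'\rangle=n\int gg'/f$. Split $f_s-f=\eta_s+\bar\eta_s$, where $\eta_s$ comes from component $s$. The two bounds give
$$|\langle\eta_s,\eta_{s'}\rangle|\le Cz^2\Gamma^{-|s-s'|},\qquad\|\bar\eta_s\|\le C\sum_{h>s}\frac{m_h\theta_s}{\sqrt n\,\sigma_h^{3/2}}\le Cz\Gamma^{-2}.$$
The likelihood ratio of $J^{-1}\sum_sP_s^n$ with respect to $P^n$ thus has second moment at most
$$J^{-2}\sum_{s,s'}e^{\langle f_s-f,\,f_{s'}-f\rangle}\le\frac{e^{Cz^2}}J+e^{Cz^2/\Gamma}\longrightarrow1 .$$
So the total variation distance between these two laws tends to zero, which contradicts (17). ∎

## 5. Examples

In both examples, Proposition 4.1 is applied by exhibiting one large term in (3).

**Normal errors.** Let $P=\mathcal N(0,\sigma^2)$. The first $j\ge l$ with $w_j\ge\sigma$ has $G_j\ge c$ and $\omega_j\ge\frac13(1+\sigma/w_l)^{-1}$. Hence $|\hat\theta-\theta|\le38w$ with probability at least $1-\delta$, for every $w$ such that
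$$k(w)\ge C\Delta\big\{t(1+\sigma/w)^2+q(1+\sigma/w)\big\}.$$
The covariates enter only through the neighbour count $k(w)$.

**A minority of precise responses.** Let $P=\pi\mathcal N(0,1)+(1-\pi)\mathcal N(0,\Sigma^2)$, with $0<\pi<1$ and $\Sigma\ge1/\pi$. The same conclusion holds for every $w\le1$ such that
$$\pi k(w)\ge C\Delta\big\{t/w^2+q/w+\log(1/\pi)\big\}.$$
Indeed, $c\pi\le G_j\le p_j\le2\pi$ when $1\le w_j\le\pi\Sigma$. Levels with $w\le w_l\le\pi\Sigma$ or $w_l\ge\Sigma$ are resolved by the term $j=\max(l,0)$ of $I_l$. The levels in between are resolved by $E_j$, for the largest $j$ with $w_j\le\pi\Sigma$.

Apart from the term $\log(1/\pi)$, the estimator behaves as if the precise responses were labelled. By comparison, the usual asymptotic variance of an M-estimator with a fixed bounded, odd, monotone score has a limit of at least $(1-\pi)/\pi^2$ as $\Sigma\to\infty$. Its effective number of neighbours is of order at most $\pi^2k$ for small $\pi$, against $\pi k$ here.

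## 6. Conclusion

Under (H1)–(H4), not knowing the noise law costs only constant factors in error and sample size, for every design and every known bound on the number of outliers. That bound can also be dropped when $\log(1/\delta)$ is at least of order $\log\log n$, and in general not below that order.

The results have limits. The Lipschitz bound at $a$ is known, and the lower bound uses all operators satisfying it, so globally smooth subclasses may be easier. Heteroscedasticity enters through latent scales whose law does not depend on the covariate. Some condition like (H3) is needed, since Compton and Valiant (2025) rule out adaptation over all symmetric unimodal laws. We have not optimized the constants or studied running time.
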